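# Optimal Normalization for Laplacian Regularization on Graphs and the Range It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a diagonal normalization can improve least squares Laplacian regularization. The graph is connected, with $m$ nodes and edge weights at least one. We observe $n\le m/4$ random labels of a labeling with cut at most $k$, where $3\le k\le n$. If the parameters are chosen from the graph, and the scaling factors may differ by a ratio $e^\Lambda$, we show that the best worst-case error is

$$\min\Big\{1,\ \frac kn+\frac{km}{n^2(\Lambda+\ln m)}\Big\}$$

up to powers of $\ln m$. The lower bound applies to degree scaling and to the **K**-scaling of Ando and Zhang. On a tree with a logarithmic cut and $\sqrt m$ labels, both have error $\Omega(1/\ln m)$ for all sample-independent tuning parameters. The upper bound comes from a normalization defined by a convex program. With unrestricted range it has error $O((k/n)\ln(en/k))$ on every such graph, which is within a logarithm of the best worst-case error of any learner.

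## 1 Introduction

A graph Laplacian is usually rescaled by a diagonal matrix before it is used for semi-supervised learning. Ando and Zhang [1, 12] analyzed this step through a margin bound. They pointed out weaknesses of scaling by degrees and proposed **K**-scaling, which gives the kernel a unit diagonal. Their analysis remains in use, for example in recent work on augmentation graphs [14]. However, it compares normalizations through upper bounds on their errors. It does not determine the error of **K**-scaling, or how much better another normalization could be.

Known negative results concern particular Laplacians. Herbster, Lever and Pontil [9] showed that online Laplacian interpolation can make $\Omega(\sqrt m)$ mistakes on an "octopus" graph with a constant cut. Degeneracy at low label rates on geometric graphs is studied in [13, 4]. The usual remedies change the method. One may replace the graph by a path or a tree [9, 5], replace the quadratic energy [8], or reweight the edges near the labels [3]. In particular, an error of $k/n$ up to logarithms is known to be attainable by other learners [9]. To our knowledge, it was not known whether a diagonal normalization can attain it, and the earlier lower bounds for Laplacian methods do not allow the normalization to be chosen freely.

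We answer the question in two parts. First, we construct a label-independent normalization that nearly attains the rate $k/n$ while keeping the graph and the quadratic regularizer. The margin bound of [1] cannot establish this rate for any label-independent normalization. Second, we prove that such a rate requires scaling factors that differ by a ratio exponential in $m/n$, up to logarithms in the exponent. This excludes **K**-scaling and degree scaling. The two bounds agree up to logarithmic factors for every intermediate ratio.

Our normalization is an instance of entropic transport with capacity constraints [2], applied to the inverse of the regularized Laplacian. It is related to doubly stochastic normalization [15] and to graph construction by $b$-matching [11]. The new part is its generalization analysis. Our lower bound starts from the octopus of [9], with additional branching to defeat every normalization of a given range and every choice of tuning parameters.

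## 2 Learning Model and Main Result

Let $G=(V,E)$ be a connected graph with $m$ nodes, edge weights $w_e\ge1$, and unnormalized Laplacian $\mathcal L$. Each node $j$ has a label $y_j$ from a finite set of at least two classes. Let $\Phi(y)$ be the total weight of the edges whose endpoints have different labels. We observe the labels on a uniformly random set $Z$ of $n<m$ nodes, and call the other nodes unlabeled.

Given $\alpha>0$ and a positive diagonal matrix $\mathbf S=\mathrm{diag}(\mathbf S_j)$, define as in [1]

$$\bar{\mathbf K}=(\alpha\mathbf I+\mathcal L)^{-1},\qquad \mathbf K=\mathbf S^{1/2}\bar{\mathbf K}\mathbf S^{1/2}.\tag{1}$$

For $\lambda>0$, the estimator is

$$\hat f=\arg\min_f\ \frac1n\sum_{j\in Z}\sum_c(f_{j,c}-\delta_{c,y_j})^2+\lambda\sum_c f_{\cdot,c}^T\mathbf K^{-1}f_{\cdot,c}.\tag{2}$$

It predicts $\arg\max_c\hat f_{j,c}$, with ties broken by a fixed order of the classes. We write $\mathbf{Err}$ for the expected fraction of unlabeled nodes that are misclassified. Throughout, $C$ denotes a universal constant whose value may change.

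**Definition 1** *The spread of $\mathbf S$ is $\ln(\max_j\mathbf S_j/\min_j\mathbf S_j)$. Let*

$$\mathcal E(m,n,k,\Lambda)=\sup_G\ \inf_{\mathbf S,\alpha,\lambda}\ \max_{y:\,\Phi(y)\le k}\mathbf{Err},$$

*where $\mathbf S$ has spread at most $\Lambda$.*

Thus the parameters may depend on the graph in any way, but not on $Z$ or $y$.

**Theorem 1** *Let $3\le k\le n\le m/4$ be integers, let $\Lambda\ge0$, and put*

$$\mathcal R=\min\Big\{1,\ \frac kn+\frac{km}{n^2(\Lambda+\ln m)}\Big\}.$$

*Then $\mathcal R/(C\ln m)\le\mathcal E(m,n,k,\Lambda)\le C\,\mathcal R\ln^3m$.*

We prove the upper bound in Section 3 and the lower bound in Section 4. In both, $\theta>0$ is defined by $2\cosh\theta=2+\alpha$. We use $\theta\le\sqrt\alpha$, $1+\alpha\le e^\theta$, and

$$\frac{\sinh(a\theta)}{\sinh(a'\theta)}\ge \frac a{a'}\,e^{-(a'-a)\theta}\qquad(0\le a\le a',\ a'>0),\tag{3}$$

which follows from the concavity of $1-e^{-x}$.

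## 3 Balanced Normalization and Graph Cut

### 3.1 Balanced scaling

**Definition 2** *Let $1\le b<m$ be an integer. We call $\mathbf S$ $b$-balanced if the kernel (1) satisfies*

$$\sum_{j=1}^m\min(1,\mathbf K_{ij})=b\qquad\text{for every }i.\tag{4}$$

The cap at one is essential. Without it a constant $\mathbf S$ would always qualify, because $\alpha\bar{\mathbf K}$ is doubly stochastic.

We need the following properties of $\bar{\mathbf K}$, proved in Appendix A. Parts (a) and (b) are standard, and (b) is the bottleneck inequality of [6].

**Lemma 1** *Parts (a) and (b) hold for all $\alpha>0$ and all positive edge weights. For (c)–(e), assume $w_e\ge1$ and $m^{-2}\le\alpha\le1$.*

*(a) The rows of $\bar{\mathbf K}$ sum to $1/\alpha$, and $0<\bar{\mathbf K}_{ij}\le\bar{\mathbf K}_{jj}$.*

*(b) $\bar{\mathbf K}_{ij}\ge\bar{\mathbf K}_{iv}\bar{\mathbf K}_{vj}/\bar{\mathbf K}_{vv}$. Consequently the same inequality holds for $\mathbf K$.*

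*(c) $\bar{\mathbf K}_{jj}\le2/\sqrt\alpha$.*

*(d) If $v,v'$ are equal or adjacent, then $\bar{\mathbf K}_{ij}\ge(\sqrt\alpha/3)\,\bar{\mathbf K}_{iv}\bar{\mathbf K}_{v'j}$.*

*(e) For $0\le t<m$, the $(t+1)$-th largest entry of each row is at least $e^{-t\sqrt\alpha}/(\alpha m)$.*

**Proposition 1** *A $b$-balanced scaling exists for every $\alpha>0$. If $m^{-2}\le\alpha\le1$, every such scaling has spread at most $2b\sqrt\alpha+3\ln m$. If $b\le m/2$ and $\alpha=1/(4b^2)$, then $\mathbf S=b\alpha\mathbf I$ is $b$-balanced.*

**Proof** Let $\Psi(t)=e^t$ for $t\le0$ and $\Psi(t)=1+t$ for $t\ge0$. Consider the differentiable convex function

$$F(z)=\sum_{i,j}\Big[\Psi(z_i+z_j+\ln\bar{\mathbf K}_{ij})-\frac bm(z_i+z_j)\Big].$$

Since $0<b/m<1$, each term is bounded below, and the $(i,i)$ term tends to infinity with $|z_i|$. So $F$ has a minimizer. With $\mathbf S_i=e^{2z_i}$, the equation $\nabla F=0$ is (4).

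We next show that (4) implies $\mathbf K_{ij}\le\mathbf K_{jj}$. Otherwise Lemma 1(b) gives $\mathbf K_{il}>\mathbf K_{jl}$ for all $l$. Row $j$ has an entry below one, so the capped sum of row $i$ would exceed that of row $j$, contradicting (4).

It follows that $1\le b\le m\mathbf K_{jj}\le m\mathbf S_j/\alpha$, so $\mathbf S_j\ge\alpha/m$. For the other direction, at most $b$ entries of row $i$ of $\mathbf K$ are one or larger. By Lemma 1(e), some $j$ therefore has both $\mathbf K_{ij}<1$ and $\bar{\mathbf K}_{ij}\ge e^{-b\sqrt\alpha}/(\alpha m)$. For this $j$ we have $\mathbf K_{ij}^2\le\mathbf K_{jj}$, which means $\mathbf S_i\bar{\mathbf K}_{ij}^2\le\bar{\mathbf K}_{jj}\le1/\alpha$. Hence $\mathbf S_i\le\alpha m^2e^{2b\sqrt\alpha}$, and the bound on the spread follows.

In the last claim, Lemma 1(a) and (c) show that $b\alpha\bar{\mathbf K}$ has entries at most one and row sums $b$. ■

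### 3.2 Generalization analysis

**Theorem 2** *Let $2\le b\le m/2$ and $1/(4b^2)\le\alpha\le1$. Let $\mathbf S$ be $b$-balanced, and let $\lambda\ge7\max_j\mathbf K_{jj}$. Then for every labeling $y$,*

$$\mathbf{Err}\le\exp\Big(-\frac{nb}{16m}\Big)+\frac{122\,b\,\Phi(y)}{m\sqrt\alpha}.$$

The idea is that nodes which interact strongly through one edge also interact strongly with each other. Condition (4) then limits how many such nodes there can be. Under the assumptions of the theorem, put

$$\tau^2=3/\sqrt\alpha,\qquad \varphi_j(v)=\sqrt{\mathbf S_j}\,\bar{\mathbf K}_{jv}/\tau.$$

**Lemma 2** *For every node $v$, we have $u(v):=\sum_j\min(1,\varphi_j(v))\le b$.*

**Proof** Let $v$ maximize $u$, and suppose that $u(v)>b$. We will find a node $i$ with $\mathbf K_{ij}\ge\varphi_j(v)$ for all $j$. By (4) this gives $b\ge u(v)$, a contradiction.

If $\varphi_i(v')\ge1$ for some $i$ and some $v'$ equal or adjacent to $v$, then Lemma 1(d) gives $\mathbf K_{ij}\ge\varphi_i(v')\varphi_j(v)\ge\varphi_j(v)$.

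Otherwise $u=\sum_j\varphi_j$ at $v$ and at all its neighbors. Since $(\mathcal Lu)(v)\ge0$ at a maximum,

$$\alpha u(v)\le((\alpha\mathbf I+\mathcal L)u)(v)=\sqrt{\mathbf S_v}/\tau.$$

Therefore

$$\mathbf K_{vj}=\sqrt{\mathbf S_v}\,\tau\varphi_j(v)\ge3\sqrt\alpha\,u(v)\varphi_j(v)\ge\varphi_j(v),$$

and we may take $i=v$. ■

**Lemma 3** *There is a set $B$ of at most $2b\Phi(y)$ nodes such that*

$$\sum_{i\notin B}\ \sum_{j:\,y_j\ne y_i}\mathbf K_{ij}\le10\,b^2\Phi(y)/\sqrt\alpha.$$

**Proof** Let $A$ be the set of nodes in one class. Let $\Gamma$ be the inverse of the principal submatrix of $\alpha\mathbf I+\mathcal L$ on $A$. It is entrywise nonnegative (see Appendix A). Restricting $(\alpha\mathbf I+\mathcal L)\bar{\mathbf K}=\mathbf I$ to the rows in $A$ gives, for $i\in A$ and all $j$,

$$\bar{\mathbf K}_{ij}=\Gamma_{ij}+\sum_{a\in A,\ a'\notin A}\Gamma_{ia}w_{aa'}\bar{\mathbf K}_{a'j},$$

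where $\Gamma_{ij}=0$ for $j\notin A$. In particular, $\Gamma_{ia}\le\bar{\mathbf K}_{ia}$.

For each directed cut edge $e=(a,a')$, take $A$ to be the class of $a$. Define $M^e_{ij}=\sqrt{\mathbf S_i\mathbf S_j}\,\Gamma_{ia}w_e\bar{\mathbf K}_{a'j}$ for $i\in A$, and $M^e_{ij}=0$ for $i\notin A$. Then $\mathbf K_{ij}=\sum_eM^e_{ij}$ whenever $y_i\ne y_j$. For all $i,j$,

$$M^e_{ij}\le\mathbf K_{ij},\qquad M^e_{ij}\le w_e\tau^2\varphi_i(a)\varphi_j(a').$$

The nonnegative matrix $M^e$ has rank one, so one of its columns dominates all the others. By (4), that column has at most $b$ entries that are one or larger. Put the corresponding rows in $B$, for each of the at most $2\Phi(y)$ directed cut edges. For $i\notin B$ we now have $M^e_{ij}\le\min(1,\mathbf K_{ij})$.

Consider $\sum_{i\notin B}\sum_jM^e_{ij}$. By Lemma 2, at most $b$ rows have $\varphi_i(a)\ge1$, and at most $b$ columns have $\varphi_j(a')\ge1$. By (4), each of these contributes at most $b$. The other entries contribute at most $w_e\tau^2u(a)u(a')\le w_e\tau^2b^2$. The total is at most $5w_eb^2/\sqrt\alpha$, and summing over $e$ proves the lemma. ■

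**Proof of Theorem 2** We have $\mathbf{Err}=\frac1m\sum_iP(i\text{ is misclassified}\mid i\notin Z)$. Fix $i$, condition on $i\notin Z$, and define

$$X=\sum_{j\in Z}\min(1,\mathbf K_{ij}),\qquad Y=\sum_{j\in Z:\,y_j\ne y_i}\mathbf K_{ij},\qquad W=\sum_{j\in Z:\,y_j=y_i}\mathbf K_{ij}.$$

We first show that $W>2Y$ implies a correct prediction. Let $\delta_c\in\{0,1\}^Z$ be the indicator of class $c$. The solution of (2) is

$$\lambda n\hat f_{i,c}=\mathbf K_{iZ}\big(\mathbf I+\mathbf K_{ZZ}/(\lambda n)\big)^{-1}\delta_c.$$

The row sums of $\mathbf K_{ZZ}/(\lambda n)$ are at most $1/7$. By the Neumann series, the inverse changes each entry of $\delta_c$ by at most $1/6$. Thus $\lambda n\hat f_{i,c}$ is at least $W-(W+Y)/6$ for the true class, and at most $Y+(W+Y)/6$ for every other class. The first quantity is larger when $W>2Y$.

Let $\beta=n(b-1)/(m-1)\ge nb/(2m)$. By (4), $\mathbf EX\ge\beta$. The multiplicative Chernoff bound holds for sampling without replacement [10, Theorem 4], so $P(X\le\beta/2)\le e^{-\beta/8}$. By Markov's inequality,

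$$P(Y\ge\beta/6)\le\frac{6}{b-1}\sum_{j:\,y_j\ne y_i}\mathbf K_{ij}\le\frac{12}b\sum_{j:\,y_j\ne y_i}\mathbf K_{ij}.$$

Outside these two events, $W\ge X-Y>\beta/3>2Y$. We finish by summing over $i\notin B$ with Lemma 3 and counting every node of $B$ as an error. ■

**Corollary 1** *Let $1\le k\le n<m$. On every graph as in Section 2, there are parameters depending only on $G,n,k$ such that all labelings with $\Phi(y)\le k$ satisfy*

$$\mathbf{Err}\le C\,\frac kn\ln\frac{en}k.$$

**Proof** Take $\alpha=1$ and $b=\lceil16(m/n)\ln(en/k)\rceil$ in Theorem 2. If this $b$ exceeds $m/2$, then $n$ is bounded by a universal constant and the claim is trivial. ■

**Proof of the upper bound in Theorem 1** Let $b=\lceil16(m/n)\ln m\rceil$. If $b>m/2$, then $n<34\ln m$ and the claim is trivial. Otherwise the exponential term in Theorem 2 is at most $1/m$.

If $\Lambda\ge6\ln m$, take $\sqrt\alpha=\min(1,\Lambda/(4b))$. By Proposition 1 the spread is at most $\Lambda$. The error is at most $1/m+122(kb/m)(1+4b/\Lambda)$.

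If $\Lambda<6\ln m$, take $\alpha=1/(4b^2)$ and the constant scaling of Proposition 1. The error is at most $1/m+244kb^2/m$. Together with $\mathbf{Err}\le1$, these bounds give the claim. ■

Corollary 1 also holds for arbitrary positive weights if $k$ bounds the *number* of cut edges. To see this, take $\alpha\ge m^2\max_ew_e$ and $\tau^2=1/\alpha$. Lemma 1(a) and (b) give $\mathbf K_{ij}\ge\varphi_i(v)\varphi_j(v)$, so by (4) at most $b$ nodes $j$ have $\varphi_j(v)\ge1$. In the proof of Lemma 3, the other entries of $M^e$ now sum to at most $w_em^2/\alpha\le1$. The rest of the argument is unchanged.

### 3.3 Comparison with the margin bound

Let $Q(y)$ be the regularizer in (2), without the factor $\lambda$, evaluated at $f_{j,c}=\delta_{c,y_j}$. Let $\mathbf{tr}_p(\mathbf K)=(\frac1m\sum_j\mathbf K_{jj}^p)^{1/p}$. For each $p>0$ and a suitable $\lambda$, Theorem 2 of [1] bounds the error by

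$$C_p\big(Q(y)\,\mathbf{tr}_p(\mathbf K)/n\big)^{p/(p+1)},\qquad\text{where }C_p\ge1.$$

**Proposition 2** *On the unweighted cycle with $m\ge5$ nodes, for all $\mathbf S$ and $\alpha$ there is a labeling with $\Phi(y)=2$ such that $Q(y)\,\mathbf{tr}_p(\mathbf K)\ge\sqrt m$ for all $p>0$.*

**Proof** Let $s=\sum_j1/\mathbf S_j$. Each cut edge $(j,j')$ contributes $1/\mathbf S_j+1/\mathbf S_{j'}$ to $Q(y)$. Averaging over the rotations of a labeling with two arcs gives a $y$ with $Q(y)\ge\alpha s+4s/m$. On the cycle,

$$\bar{\mathbf K}_{jj}=\frac{\coth(m\theta/2)}{2\sinh\theta}\ge\frac1{\sqrt{\alpha^2+4\alpha}}.$$

The $p$-th power mean of the $\mathbf S_j$ is at least their harmonic mean $m/s$. The product is therefore at least $(\alpha m+4)/\sqrt{\alpha^2+4\alpha}$. This is at least $4\sqrt{m/5}$ when $\alpha\le1$, and at least $m/\sqrt5$ when $\alpha>1$. ■

So for every label-independent normalization, the margin bound can be vacuous with a cut of two whenever $n\le\sqrt m$. Corollary 1 does not depend on $m$ at all.

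## 4 Limits of Normalization

We begin with a standard argument that applies to all learners.

**Proposition 3** *For integers $1\le k\le n\le m/4$, there is an unweighted tree on which every learner has error at least $k/(16n)$ for some labeling with $\Phi(y)=k$.*

**Proof** Attach $k$ pairs of paths to a root, each path with $\lfloor m/(4n)\rfloor\ge m/(8n)$ nodes. Attach the remaining nodes to the root as leaves. In each pair, a fair coin selects one path to be negative. All other nodes are positive. A pair is entirely unlabeled with probability at least $1/2$, and then any learner misclassifies half of its nodes on average. ■

**Theorem 3** *Let $3\le k\le n\le m/4$ be integers, let $\Lambda\ge0$, and put $\Lambda_*=\Lambda+\ln m$. There is an unweighted tree with $m$ nodes on which*

$$\mathbf{Err}\ge\frac1C\min\Big\{\frac1{\ln m},\ \frac{km}{n^2\Lambda_*}\Big\}\tag{5}$$

*holds in both of the following senses.*

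*(a) For all $\alpha,\lambda>0$ and all $\mathbf S$ of spread at most $\Lambda$, some two-class labeling with $\Phi(y)\le k$ satisfies (5).*

*(b) A single two-class labeling with $\Phi(y)\le k\log_2m$ satisfies (5) for all $\alpha,\lambda>0$ and all $\mathbf S$ of spread at most $\Lambda$ that are invariant under the automorphisms of the tree.*

Part (a) and Proposition 3 give the lower bound in Theorem 1. Part (b) allows $\alpha$ and $\lambda$ to be chosen with knowledge of the true labeling, as they are in the theorems of [1].

**Corollary 2** *For all large $m$ and $n=\lfloor\sqrt m\rfloor$, there is a labeled tree with $\Phi(y)\le3\log_2m$ with the following property. With the kernel (1), **K**-scaling, degree scaling and no scaling all have error at least $1/(C\ln m)$ for every $\alpha,\lambda>0$. A balanced scaling has error at most $C\ln^2m/\sqrt m$.*

**Proof** The three scalings are $\mathbf S_j=1/\bar{\mathbf K}_{jj}$, $\mathbf S_j=\deg_j$ and $\mathbf S_j=1$. All are invariant. All have spread at most $\ln m$; for **K**-scaling this holds because Lemma 1(a) gives $1/(\alpha m)\le\bar{\mathbf K}_{jj}\le1/\alpha$. Apply Theorem 3(b) with $k=3$, and Corollary 1 with $k=3\log_2 m$. ■

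### 4.1 Least squares on a tree

Write the two classes as $\pm1$, and let $g=\mathbf S^{-1/2}(\hat f_{\cdot,+}-\hat f_{\cdot,-})$. A node $v$ is misclassified if $y_vg_v<0$. The first-order condition for (2) is

$$((\alpha\mathbf I+\mathcal L)g)_v+d_vg_v=y_v\sigma_v,$$

where $d_v=\mathbf S_v/(\lambda n)$ and $\sigma_v=\sqrt{\mathbf S_v}/(\lambda n)$ for $v\in Z$, and both are zero otherwise.

Root an unweighted tree at $o$, and eliminate variables from the leaves upward. For $v\ne o$ with parent $v^+$, this gives $g_v=J_v+r_vg_{v^+}$, where

$$\frac1{r_v}=1+\alpha+d_v+\sum_{u\text{ child of }v}(1-r_u),\qquad J_v=r_v\Big(y_v\sigma_v+\sum_{u\text{ child of }v}J_u\Big).\tag{6}$$

The numbers $r_v\in(0,1)$ do not depend on $y$. For $j\in Z$, put $s_j=r_j\sigma_j$, and let $s_{\min},s_{\max}$ be the extreme values. Let $\pi(j,v)$ be the product of $r$ along the upward path from $j$ to $v$, excluding $j$. Then

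$$J_v=\sum_{j\in Z\text{ in the subtree of }v}y_js_j\,\pi(j,v).\tag{7}$$

**Lemma 4** *Suppose that $\mathbf S$ has spread at most $\Lambda$. The following hold for nodes other than the root.*

*(a) $s_{\max}\le e^{\Lambda_*}s_{\min}$, and $r_v\ge e^{-\theta}/m$ for every unlabeled $v$.*

*(b) If $v$ is $t$ steps above $j$, then $\pi(j,v)\le2e^{-\theta t}$.*

*(c) If a downward path of $t\ge0$ nodes starts at $v$, and each of its nodes is unlabeled with exactly one child, then $r_v\ge e^{-\theta}t/(t+1)$. In particular, $1-r_v\le\theta+1/(t+1)$.*

*(d) If a downward path has $t$ nodes, all unlabeled, and all but at most two have exactly one child, then the product of $r$ along it is at least $e^{-\theta t}/m^5$.*

**Proof** (a) Let $q(x)=\sqrt x/(\lambda n(1+\alpha)+x)$. By (6), $q(\mathbf S_j)/m\le s_j\le q(\mathbf S_j)$. The derivative of $\ln q$ with respect to $\ln x$ lies in $[-1/2,1/2]$, so $s_{\max}/s_{\min}\le me^{\Lambda/2}$. For unlabeled $v$, we have $1/r_v\le\alpha+m\le me^\theta$.

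(b) By (6), $1/r_{v^+}\ge2\cosh\theta-r_v$. Induction shows that the node $i$ steps above $j$ has $r\le\cosh((i-1)\theta)/\cosh(i\theta)$. The product is at most $1/\cosh(t\theta)$.

(c) On such a path the inequality used in (b) is an equality. Induction gives $r_v\ge\sinh(t\theta)/\sinh((t+1)\theta)$, and we apply (3).

(d) By (c), a run of $t'$ one-child nodes has product at least $e^{-\theta t'}/(t'+1)\ge e^{-\theta t'}/m$. There are at most three runs, and (a) handles the exceptional nodes. ■

### 4.2 Construction of the tree

Put $\ell=m/n$, $\varepsilon=10^{-3}$ and $\delta=10^{-10}$. Let $L$ and $R$ be the largest numbers of the form $2^i$, $i\in\mathbb Z$, such that

$$L\le\varepsilon\ell,\qquad R\le\delta\min\Big\{\frac L{\Lambda_*},\ \frac n{k\ln m}\Big\}.$$

To prove (5), it suffices to show $\mathbf{Err}\ge kR/(Cn)$.

If $R<10^5$, the tree of Proposition 3 does this. It also gives part (b), because its random labelings are images of one another under automorphisms, and so have equal error when $\mathbf S$ is invariant. From now on assume $R\ge10^5$. We use the following rooted subtrees.

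- For $T\in\{1,2,4,\dots,R/2\}$, a *$T$-spider* has a center with $N=R/T$ *stems*. Each stem is a path of $D=L/(8T)$ nodes. Its last node, the *fork*, carries $T$ *legs*, each a path of $L$ nodes. A spider has $R$ legs in all.
- A *unit of type $T$* is a *hub* whose four children are the centers of four $T$-spiders.
- A *unit of type $*$* is a hub whose children are $RL$ leaves and one fork. This fork carries $R$ legs of $L$ nodes. For this type we put $D=L/R$.

There are at most $\log_2m$ types, and each unit has at most $5RL$ nodes. For every type, attach the hubs of $\lfloor k/3\rfloor$ pairs of units to the root $o$. This uses at most $1+\frac{10}3kRL\log_2m\le m$ nodes. Attach the remaining nodes to $o$ as leaves.

Initially all nodes are positive. To *activate* a pair, choose a *minority* subtree in each of its two units. For type $T$ this is one of the four spiders, chosen uniformly and independently. For type $*$ it is the fork with its legs. The first unit is positive except for its minority, and the second is negative except for its minority. Activating a pair creates three cut edges.

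### 4.3 Proof of Theorem 3

Fix $\mathbf S,\alpha,\lambda$. We select a type, depending only on $\alpha$, and prove the following.

*Claim. Each activated pair of the selected type contains at least $RL/64$ misclassified unlabeled nodes in expectation, whichever other pairs are activated.*

For part (a), activate the pairs of the selected type. The average error is at least $\lfloor k/3\rfloor RL/(64m)\ge kR/(Cn)$, so some labeling attains this value. For part (b), activate all pairs. The resulting labelings are images of one another under automorphisms. For invariant $\mathbf S$, each of them therefore has error equal to the average.

To prove the claim, we use two elementary facts. A fixed set of $x$ nodes meets $Z$ with probability at most $x/\ell$, and it misses $Z$ with probability at most $e^{-x/\ell}$. Let $\theta_0=5\cdot10^{-9}$.

**Case 1: $\theta\le\theta_0$.** Select the least power of two $T\ge1$ with $N\theta\le\varepsilon$, where $N=R/T$. If $T=1$, then $N=R\ge10^5$. If $T>1$, then $N\theta>\varepsilon/2$. This again gives $N\ge10^5$, and also

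$$\theta D=\frac{N\theta L}{8R}\ge\frac{\varepsilon\Lambda_*}{16\delta}\ge3\Lambda_*.\tag{8}$$

Call a leg *clean* if the leg, its stem, and the top $8D$ nodes of every leg at the same fork are all unlabeled. This involves at most $3L$ nodes. For each stem, let $t$ be the number of consecutive unlabeled nodes at its top, capped at $D-1$. Call a unit *good* if all of the following hold.

1. Its hub and its four centers are unlabeled.
2. The sum of $1/(t+1)$ over its $4N$ stems is at most $0.1$.
3. Each spider has a labeled node among the top $D$ nodes of one of its legs.
4. In each spider, at least half of the legs are clean.

Condition 1 fails with probability at most $5/\ell$. The sum in condition 2 has mean at most

$$4N\Big(\frac1D+\sum_{i<D}\frac1{i\ell}\Big)\le\frac{32R}L+\frac{8R\ln m}\ell\le40\delta,$$

so that condition fails with probability at most $400\delta$. Condition 3 fails with probability at most $4e^{-RD/\ell}\le4e^{-N\varepsilon/16}<0.01$. By Markov's inequality, condition 4 fails with probability at most $24\varepsilon$. Hence both units of a pair are good with probability at least $1/2$.

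Each spider has a single class. By (7), the value of $|J|$ at its center therefore does not depend on the labeling. Given $Z$, with probability at least $1/16$ the minority spider has the smallest such value in both units. Assume that this happens and that both units are good. Assume also that $g_o\ge0$, and consider the first unit. If $g_o<0$, the same argument applies to the second unit with the signs reversed.

Let $h$ be the hub, let $a$ be the minority center, and put $I=|J_a|$. By Lemma 4(c) and condition 2, the sum of $1-r$ over the tops of the stems is at most $4N\theta+0.1\le0.104$. For unlabeled $v$, (6) gives $1-r_v\le\alpha+\sum_{u\text{ child of }v}(1-r_u)$. Thus $1-r_a$ and $1-r_h$ are at most $5\alpha+0.104\le1/8$, so $r_ar_h\ge3/4$. Each of the three positive spiders has $J\ge I$ at its center. Therefore

$$g_h\ge J_h\ge2r_hI,\qquad g_a=-I+r_ag_h\ge I/2.$$

Take the labeled node that condition 3 provides in the minority spider, and replace it by the highest labeled node on its path to $a$. This node is at most $2D$ steps below $a$. By (7) and Lemma 4(d),

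$$I\ge s_{\min}e^{-2\theta D}/m^5.$$

Now let $z$ be the fork of a clean leg in this spider. Its stem is unlabeled, so $|J_v|\le|J_z|$ along the stem. Iterating $g_v=J_v+r_vg_{v^+}$ and using Lemma 4(d),

$$g_z\ge g_a\frac{e^{-\theta D}}{m^5}-D|J_z|\ge\frac{s_{\min}e^{-3\theta D}}{2m^{10}}-D|J_z|.$$

If $T=1$, then $J_z=0$. If $T>1$, all labels below $z$ are more than $8D$ steps away, so Lemma 4(a) and (b) give

$$D|J_z|\le2m^2e^{\Lambda_*}s_{\min}e^{-8\theta D}.$$

By (8), $e^{5\theta D}>4m^{12}e^{\Lambda_*}$. Thus $g_z>0$ in both cases. On an unlabeled leg $J=0$, so $g>0$ along the whole clean leg. These nodes are negative, and condition 4 gives at least $RL/2$ errors. The expected number of errors is at least $\frac12\cdot\frac1{16}\cdot\frac{RL}2$.

**Case 2: $\theta>\theta_0$.** Select type $*$. Call a unit good if all of the following hold.

1. Its hub, its fork, and the top $D$ nodes of every leg are unlabeled.
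2. Some leaf child of the hub is labeled.
3. At least half of the legs are entirely unlabeled.

The failure probabilities are at most $2\varepsilon$, $e^{-R\varepsilon/2}$ and $2\varepsilon$. So both units of a pair are good with probability at least $1/2$.

As before, we may assume $g_o\ge0$ and consider the first unit, with hub $h$ and fork $z$. The labeled leaf gives $g_h\ge r_h(s_{\min}-|J_z|)$. By Lemma 4(a) and (b),

$$g_z\ge r_zr_hs_{\min}-2|J_z|\ge s_{\min}\Big(\frac{e^{-2\theta}}{m^2}-4me^{\Lambda_*}e^{-\theta D}\Big).$$

This is positive because $\theta(D-2)\ge\theta_0D/2\ge25\Lambda_*$. Every unlabeled leg is therefore misclassified, which gives at least $RL/2$ errors. This proves the claim and the theorem. ■

## 5 Conclusion

We determined, up to logarithmic factors, the worst-case error of least squares Laplacian regularization as a function of the range of its scaling factors. Factors of polynomial range, including **K**-scaling, improve on no scaling by at most logarithmic factors in the worst case. Balanced scaling nearly attains the minimax rate $k/n$, and its exponential range is necessary up to logarithms in the exponent.

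These worst-case results are compatible with the empirical advantage of **K**-scaling reported in [1], and we have not evaluated balanced scaling experimentally. Our upper bound uses a large $\lambda$. Our lower bound does not cover parameters that depend on the sample, dimension reduction, or the alternative kernel $(\alpha\mathbf I+\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2})^{-1}$. We also do not know whether the logarithm in Corollary 1 can be removed.

## A Proof of Lemma 1

We use the maximum principle (see, for example, [7]): if $(\alpha\mathbf I+\mathcal L)h\ge0$ on a set $A$ and $h\ge0$ outside $A$, then $h\ge0$. Indeed, $(\alpha\mathbf I+\mathcal L)h$ is negative at a negative minimum of $h$. In particular, every principal submatrix of $\alpha\mathbf I+\mathcal L$ has a nonnegative inverse.

(a) The row sums follow from $\mathcal L\mathbf 1=0$. A zero entry in a column of $\bar{\mathbf K}$ would force zeros at all neighboring nodes, so connectedness gives positivity. For the last inequality, apply the principle to $\bar{\mathbf K}_{jj}\mathbf 1-\bar{\mathbf K}_{\cdot j}$ on $V\setminus\{j\}$.

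(b) Apply the principle to $\bar{\mathbf K}_{\cdot j}-\bar{\mathbf K}_{\cdot v}\bar{\mathbf K}_{vj}/\bar{\mathbf K}_{vv}$ on $V\setminus\{v\}$.

(c) Let $h=\bar{\mathbf K}_{\cdot j}$, $E_0=\alpha\|h\|_2^2$ and $E_1=h^T\mathcal Lh$. Then $E_0+E_1=h_j$. Put $t=\lceil\alpha^{-1/2}\rceil\le m$. At least $t$ nodes are within $t-1$ edges of $j$, and at one of them $h\le\sqrt{E_0/(\alpha t)}$. Since the weights are at least one, two applications of the Cauchy–Schwarz inequality give

$$h_j^2\le\Big(\sqrt{E_0/(\alpha t)}+\sqrt{(t-1)E_1}\Big)^2\le\Big(\frac1{\alpha t}+t-1\Big)h_j\le\frac{2h_j}{\sqrt\alpha}.$$

(d) For $v=v'$, use (b) and (c). For adjacent nodes, let $\Delta$ be the determinant of the $2\times2$ principal submatrix of $\bar{\mathbf K}$ on $\{v,v'\}$. The inverse of this submatrix is a Schur complement of $\alpha\mathbf I+\mathcal L$. The eliminated block has a nonnegative inverse, so the off-diagonal entry $-\bar{\mathbf K}_{vv'}/\Delta$ is at most $-w_{vv'}\le-1$. Thus $\Delta\le\bar{\mathbf K}_{vv'}$, and

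$$\bar{\mathbf K}_{vv}\bar{\mathbf K}_{v'v'}=\Delta+\bar{\mathbf K}_{vv'}^2\le\frac3{\sqrt\alpha}\bar{\mathbf K}_{vv'}.$$

Applying (b) twice gives $\bar{\mathbf K}_{ij}\ge\bar{\mathbf K}_{iv}\bar{\mathbf K}_{vv'}\bar{\mathbf K}_{v'j}/(\bar{\mathbf K}_{vv}\bar{\mathbf K}_{v'v'})$, which proves (d).

(e) Sort a row as $h_1\ge\dots\ge h_m$, with the diagonal entry first. Put $U_t=\sum_{i>t}h_i$, so that $U_0=1/\alpha$ and $U_m=0$. For $1\le t<m$, sum the equations $((\alpha\mathbf I+\mathcal L)h)_i=0$ over $i>t$. At least one edge leaves this set, so

$$\alpha U_t=\sum_{j\le t<i}w_{ij}(h_j-h_i)\ge h_t-h_{t+1}=U_{t-1}-2U_t+U_{t+1}.$$

The maximum principle on the path $0,1,\dots,m$, followed by (3), gives

$$U_t\ge\frac{\sinh((m-t)\theta)}{\alpha\sinh(m\theta)}\ge\frac{(m-t)e^{-\theta t}}{\alpha m}.$$

Finally, $h_{t+1}\ge U_t/(m-t)$ and $\theta\le\sqrt\alpha$. ■
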